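# Quantum Advantage for Randomized Responses under the Universally Composable Security Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study randomized responses for one private bit when respondents may disclose quantum states and leakage is limited in trace norm. For classical responses, Yoshida, Yung, and Hayashi found one three-valued mechanism that optimizes the Fisher information and the Stein, Chernoff, Hoeffding, and Han–Kobayashi exponents. Quantum responses cannot improve the first four. We show that they do improve the fifth, and we determine exactly at which rates. They can reduce this exponent by a factor arbitrarily close to two, and never by more. The reason is a sharp transition: the classical mechanism maximizes the sandwiched Rényi divergence of order $\alpha>1$ if and only if $\alpha\le2$. We also reduce the quantum optimum to a finite-dimensional problem and show that two pure qubit states are exactly optimal in a high-privacy regime.

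**Index Terms**—randomized response, trace norm, $(0,\delta)$-differential privacy, strong converse exponent, sandwiched Rényi divergence, reverse Pinsker inequality

## I. Introduction

Suppose that a fraction $\theta$ of a population would answer YES to a sensitive question. In a randomized response survey [2], each respondent perturbs the answer, and an investigator infers $\theta$ from the perturbed answers. Yoshida, Yung, and Hayashi [1] limited the leakage by the $l^1$-norm, which is a universally composable (UC) security measure and corresponds to $(0,\delta)$-differential privacy (DP). With equal weights, their optimal mechanism discloses the bit with probability $\delta$ and erases it otherwise. It is optimal for all five of their criteria: the Fisher information and four exponents for discriminating two values of $\theta$.

The quantum counterpart of their security measure is the trace norm. We ask the following question: *for which of the five criteria does their mechanism remain optimal when a response may be a quantum state?*

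Earlier results suggest that it remains optimal for all five. Under $(\epsilon,0)$-DP, quantum responses help for three or more private values [4], [5], but never for binary data [3]. Under $(\epsilon,\delta)$-DP, one classical pair dominates all quantum pairs in tests on a single response, and it maximizes the Fisher information and the relative entropy [6]. The Chernoff and Hoeffding exponents admit no improvement either (Corollary 1).

The fifth criterion behaves differently. The Han–Kobayashi exponent [7] concerns a test whose false alarm probability must be at most $e^{-nr}$, where $n$ is the number of respondents and $r$ exceeds the Stein exponent. The detection probability then decays as $e^{-nE}$, and a smaller $E$ is better. We prove that quantum responses strictly decrease $E$ exactly when $r$ lies in an explicit nonempty interval $(r_2,r_\infty)$. We also prove that the infimum of the ratio of the quantum optimum to the classical optimum is $1/2$. Thus, on the exponential scale, quantum responses can raise the detection probability almost to its square root, and no further. To our knowledge, this is the first operational quantum advantage in randomized response for binary data. Table I compares the results.

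**Table I. Quantum advantages in randomized response**

| | Constraint | Private values | Criterion | Advantage |
|---|---|---|---|---|
| Yoshida and Hayashi [3] | $(\epsilon,0)$-DP | $2$ | any | none |
| Nam et al. [4], Yoshida [5] | $(\epsilon,0)$-DP | $\ge3$ | Chernoff, Stein | for small $\epsilon$ |
| Warsi et al. [6] | $(\epsilon,\delta)$-DP | $2$ | one-copy tests, Fisher, Stein | none |
| This paper | $(0,\delta)$-DP | $\ge2$ | Han–Kobayashi | iff $r_2<r<r_\infty$ |

Section II formulates the problem and states the main theorem. Section III proves the transition at order two and derives the interval of rates. Section IV finds optimal quantum mechanisms and shows that the factor $1/2$ is sharp. Section V treats larger private data sets and $(\epsilon,\delta)$-DP. Section VI discusses earlier work, and Section VII concludes.

## II. Optimal discrimination with quantum responses

Fix $\delta\in(0,1)$, put $a:=(1-\delta)/2$, and fix a weight $w\in(a,1-a)$. A *mechanism* is a pair $(\rho_0,\rho_1)$ of density operators, of any finite dimension, such that
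$$\|(1-w)\rho_0-w\rho_1\|_1\le\delta. \tag{1}$$
A respondent with bit $x$ sends $\rho_x$. Condition (1) says that an adversary with prior $(1-w,w)$ misidentifies $x$ with probability at least $a$. For $w=1/2$, it says that the trace distance $\frac12\|\rho_0-\rho_1\|_1$ is at most $\delta$. A mechanism is *classical* if its two states commute.

The investigator receives $n$ copies of $\rho_\theta:=(1-\theta)\rho_0+\theta\rho_1$ and may measure them jointly. The parameter is one of two distinct values $\theta_1,\theta_2\in(0,1)$. We write $\sigma:=\rho_{\theta_1}$ and $\rho:=\rho_{\theta_2}$.

For $\alpha>1$, the sandwiched Rényi divergence [10], [11] is $D_\alpha:=(\alpha-1)^{-1}\ln Q_\alpha$, where
$$Q_\alpha(\rho\|\sigma):=\operatorname{Tr}(\sigma^\gamma\rho\sigma^\gamma)^\alpha,\qquad \gamma:=\frac{1-\alpha}{2\alpha}.$$
Powers are taken on the support, and the two arguments always have the same support in this paper. We use two known facts.

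- **(F1)** On pairs of positive semidefinite operators, $Q_\alpha$ is positively homogeneous, additive over direct sums, and jointly convex [12]. Hence it is subadditive.
- **(F2)** For states, $\ln Q_\alpha$ is convex in $\alpha$ [8]. The divergence $D_\alpha$ is nonnegative, tends to the relative entropy as $\alpha\to1$, and tends to $D_\infty:=\ln\min\{\lambda:\rho\le\lambda\sigma\}$ as $\alpha\to\infty$ [10].

Let $r>0$. Consider tests $0\le T_n\le I$ for which $\operatorname{Tr}\sigma^{\otimes n}T_n$ decays with exponent at least $r$. Mosonyi and Ogawa [8] proved that the smallest possible decay exponent of $\operatorname{Tr}\rho^{\otimes n}T_n$ is
$$\max_{0\le u\le1}h(u),\qquad h(u):=u\{r-D_{1/(1-u)}(\rho\|\sigma)\}. \tag{2}$$
Let $E_{\rm q}(r)$ be the infimum of (2) over all mechanisms, and $E_{\rm c}(r)$ its infimum over classical mechanisms. By [1, Section V], the latter is attained by
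$$\bar p_0=\Bigl[\frac a{1-w},\,1-\frac a{1-w},\,0\Bigr],\qquad \bar p_1=\Bigl[\frac aw,\,0,\,1-\frac aw\Bigr]. \tag{3}$$
A bar marks a quantity evaluated for (3). In particular, $\bar Q_\alpha:=\sum_y\bar p_{\theta_2}(y)^\alpha\bar p_{\theta_1}(y)^{1-\alpha}$ for $\alpha>0$. Define
$$r_\alpha:=\alpha\frac{d}{d\alpha}\ln\bar Q_\alpha-\ln\bar Q_\alpha,\qquad r_\infty:=\lim_{\alpha\to\infty}r_\alpha. \tag{4}$$
The likelihood ratio $\bar p_{\theta_2}/\bar p_{\theta_1}$ is not constant. Hence $\ln\bar Q_\alpha$ is strictly convex and $r_\alpha$ is strictly increasing. The value $r_1$ is the Stein exponent, and $e^{-r_\infty}$ is the $\bar p_{\theta_1}$-probability that the likelihood ratio takes its largest value. For example, if $w=1/2$ and $\theta_2>\theta_1$, then $r_2=O(\delta)$ and $r_\infty=-\ln(\delta\theta_1)$.

**Theorem 1.** *The following statements hold.*

*(i) $E_{\rm q}(r)<E_{\rm c}(r)$ if and only if $r_2<r<r_\infty$.*

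*(ii) $E_{\rm q}(r)\ge\frac12E_{\rm c}(r)$ for every $r>0$.*

*(iii) Let $w=1/2$, $\xi\in(0,1)$, and $r=\delta^\xi$. For all sufficiently small $\delta$, two pure qubit states at trace distance $\delta$ attain $E_{\rm q}(r)$. Moreover,*
$$\lim_{\delta\to0}\frac{E_{\rm q}(\delta^\xi)}{E_{\rm c}(\delta^\xi)}=1-\frac\xi2 .$$
*Hence the constant $1/2$ in (ii) is the best possible for every pair $\theta_1\ne\theta_2$.*

*Remark.* The restriction on $w$ removes only degenerate cases. No mechanism exists for $w\notin[a,1-a]$. For $w=a$, condition (1) forces $(1-w)\rho_0\ge w\rho_1$, so every mechanism can be prepared from the output of (3). The case $w=1-a$ is symmetric.

## III. Optimization of Rényi divergences

We derive parts (i) and (ii) from an optimization at each fixed order. Let $Q_\alpha^*$ be the supremum of $Q_\alpha(\rho\|\sigma)$ over all mechanisms.

**Theorem 2.** *(i) If $0<\alpha<1$, every mechanism satisfies $\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}\ge\bar Q_\alpha$.*

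*(ii) If $1<\alpha\le2$, then $Q^*_\alpha=\bar Q_\alpha$.*

*(iii) If $\alpha>2$, then $Q^*_\alpha>\bar Q_\alpha$.*

Part (i) and the following corollary can also be obtained from the methods of [6] and [14]. We include them to complete the answer to our question.

**Corollary 1.** *The pair (3) maximizes the symmetric logarithmic derivative (SLD) Fisher information and the Stein, Chernoff, and Hoeffding exponents over all mechanisms.*

*Proof.* The quantum Chernoff and Hoeffding exponents are nondecreasing functions of the Petz divergences $(\alpha-1)^{-1}\ln\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}$ with $0<\alpha<1$. The Stein exponent is their limit as $\alpha\to1$ (see [13]). Thus Theorem 2(i) applies. The SLD Fisher information at a given $\theta$ equals the classical Fisher information of some measurement [13]. A measurement preserves (1), so [1, Theorem 1] applies. ∎

We need two lemmas for Theorem 2. The first is a quantum form of Binette's reverse Pinsker inequality [15]. We write $X=X_+-X_-$ for the Jordan decomposition of a Hermitian operator.

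**Lemma 1.** *Let $\sigma>0$, $0<m<\ell<M$, and $m\sigma\le\rho\le M\sigma$. Put $X:=\rho-\ell\sigma$ and*
$$K_\alpha:=\ell^\alpha\operatorname{Tr}\sigma+\frac{M^\alpha-\ell^\alpha}{M-\ell}\operatorname{Tr}X_+-\frac{\ell^\alpha-m^\alpha}{\ell-m}\operatorname{Tr}X_- .$$
*Then $Q_\alpha(\rho\|\sigma)\le K_\alpha$ for $1<\alpha\le2$, and $\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}\ge K_\alpha$ for $0<\alpha<1$.*

*Proof.* For $t\in[0,1]$, put
$$\tau_t:=\ell\sigma+tX,\qquad m_t:=\ell+t(m-\ell),\qquad M_t:=\ell+t(M-\ell).$$
Then $m_t\sigma\le\tau_t\le M_t\sigma$.

Let $1<\alpha\le2$. Differentiation gives
$$\frac d{dt}Q_\alpha(\tau_t\|\sigma)=\alpha\operatorname{Tr}XW_t,\qquad W_t:=\sigma^\gamma(\sigma^\gamma\tau_t\sigma^\gamma)^{\alpha-1}\sigma^\gamma .$$
Since $1+2\gamma=1/\alpha$, we have $m_t\sigma^{1/\alpha}\le\sigma^\gamma\tau_t\sigma^\gamma\le M_t\sigma^{1/\alpha}$. The power $\alpha-1\in(0,1]$ is operator monotone, and $(\alpha-1)/\alpha=-2\gamma$. Therefore $m_t^{\alpha-1}I\le W_t\le M_t^{\alpha-1}I$, and the derivative is at most
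$$\alpha M_t^{\alpha-1}\operatorname{Tr}X_+-\alpha m_t^{\alpha-1}\operatorname{Tr}X_- . \tag{5}$$
Integration over $[0,1]$ proves the first inequality.

Let $0<\alpha<1$. The derivative of $\tau\mapsto\tau^\alpha$ at $\tau_t$ is the map
$$\mathcal D_t(Y)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty s^\alpha(\tau_t+s)^{-1}Y(\tau_t+s)^{-1}\,ds .$$
It is positive and self-adjoint, and $\mathcal D_t(\tau_t^{1-\alpha})=\alpha I$. Operator monotonicity gives
$$M_t^{\alpha-1}\tau_t^{1-\alpha}\le\sigma^{1-\alpha}\le m_t^{\alpha-1}\tau_t^{1-\alpha},$$
so $\alpha M_t^{\alpha-1}I\le\mathcal D_t(\sigma^{1-\alpha})\le\alpha m_t^{\alpha-1}I$. Hence $\frac d{dt}\operatorname{Tr}\tau_t^\alpha\sigma^{1-\alpha}=\operatorname{Tr}X\mathcal D_t(\sigma^{1-\alpha})$ is at least (5). Integration proves the second inequality. ∎

To state the second lemma, put $A_0:=(1-w)\rho_0$, $A_1:=w\rho_1$, and
$$c_0:=\frac{1-\theta_1}{1-w},\quad c_1:=\frac{\theta_1}{w},\quad \lambda_0:=\frac{1-\theta_2}{1-\theta_1},\quad \lambda_1:=\frac{\theta_2}{\theta_1},\quad \ell:=\frac{c_0\lambda_0+c_1\lambda_1}{c_0+c_1}.$$
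Then $Q_\alpha(\rho\|\sigma)$ equals
$$F_\alpha(A_0,A_1):=Q_\alpha(\lambda_0c_0A_0+\lambda_1c_1A_1\,\|\,c_0A_0+c_1A_1).$$

We evaluate $F_\alpha$ on pairs $A_j=|v_j\rangle\langle v_j|$ with $\operatorname{Tr}(A_0+A_1)=1$. Put $x:=\operatorname{Tr}(A_0-A_1)$ and $y:=\|A_0-A_1\|_1$. Then $y^2=1-4|\langle v_0|v_1\rangle|^2$. The point $(x,y)$ lies in the triangle
$$\mathcal T:=\{(x,y):|x|\le y\le1\},$$
and every point of $\mathcal T$ arises from vectors in $\mathbb C^2$. Choose phases so that $\langle v_0|v_1\rangle\ge0$. Let $R$ be the matrix with columns $\sqrt{c_0}\,v_0$ and $\sqrt{c_1}\,v_1$, and let $\Lambda:=\operatorname{diag}(\lambda_0,\lambda_1)$. The arguments of $Q_\alpha$ are then $R\Lambda R^\dagger$ and $RR^\dagger$. Since $R^\dagger(RR^\dagger)^{2\gamma}R=(R^\dagger R)^{1/\alpha}$, the value $F_\alpha(A_0,A_1)$ equals
$$\Phi_\alpha(x,y):=\operatorname{Tr}\bigl(\Lambda^{1/2}G^{1/\alpha}\Lambda^{1/2}\bigr)^\alpha, \tag{6}$$
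where
$$G:=R^\dagger R=\frac12\begin{bmatrix}c_0(1+x)&\sqrt{c_0c_1(1-y^2)}\\ \sqrt{c_0c_1(1-y^2)}&c_1(1-x)\end{bmatrix}.$$
This function is continuous in $(\alpha,x,y)$. The next lemma describes its singularity at the origin.

**Lemma 2.** *Let $c_0,c_1,\lambda_0,\lambda_1$ be any positive numbers with $\lambda_0\ne\lambda_1$. There is a function $f_\alpha(x,s,z)$, smooth in all four variables near $\{\alpha>1,\ x=s=z=0\}$, such that*
$$\Phi_\alpha(x,y)=f_\alpha\bigl(x,\,y^2,\,(y^2-x^2)^{1/\alpha}\bigr)$$
*near the origin of $\mathcal T$, and $k_\alpha:=\partial_zf_\alpha(0,0,0)>0$. In particular, for every $\alpha>1$,*
$$\Phi_\alpha(0,y)=\frac{c_0+c_1}2\,\ell^\alpha+(k_\alpha+o(1))\,y^{2/\alpha}\qquad(y\to0). \tag{7}$$

*Proof.* The matrix $G$ is smooth in $(x,s)$ near the origin, where $s=y^2$, and $\det G=c_0c_1(s-x^2)/4$. At the origin it has rank one. Hence its larger eigenvalue $g$ and the corresponding projection $\Pi$ are smooth nearby. Define
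$$N:=\Lambda^{1/2}\Bigl\{g^{1/\alpha}\Pi+z\Bigl(\frac{c_0c_1}{4g}\Bigr)^{1/\alpha}(I-\Pi)\Bigr\}\Lambda^{1/2}.$$
This matrix also has rank one at the origin, so its larger eigenvalue $\nu$ is smooth nearby. When $z=(s-x^2)^{1/\alpha}$, we have $N=\Lambda^{1/2}G^{1/\alpha}\Lambda^{1/2}$, and the other eigenvalue is $\lambda_0\lambda_1(\det G)^{1/\alpha}/\nu$. Thus we may take
$$f_\alpha:=\nu^\alpha+(\lambda_0\lambda_1/\nu)^\alpha\det G .$$

At the origin, $g=(c_0+c_1)/2$ and $\Pi=|\pi\rangle\langle\pi|$, where $\pi$ is the unit vector proportional to $(\sqrt{c_0},\sqrt{c_1})$. There $\nu=g^{1/\alpha}\ell$, with unit eigenvector $\Lambda^{1/2}\pi/\sqrt\ell$. First-order perturbation of this simple eigenvalue gives
$$k_\alpha=\alpha\,g^{1-2/\alpha}\,\ell^{\alpha-2}\Bigl(\frac{c_0c_1}4\Bigr)^{1/\alpha}\langle\pi|\Lambda(I-\Pi)\Lambda|\pi\rangle . \tag{8}$$
The last factor equals $c_0c_1(\lambda_0-\lambda_1)^2/(c_0+c_1)^2>0$. ∎

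*Proof of Theorem 2.* Define
$$Z_\alpha(e):=e(c_0+c_1)\ell^\alpha+(1-w-e)c_0\lambda_0^\alpha+(w-e)c_1\lambda_1^\alpha .$$
Substitution of (3) shows that $\bar Q_\alpha=Z_\alpha(a)$.

**Step 1.** We prove (i) and (ii). Restrict all operators to the support of $\sigma$. By exchanging the labels $0$ and $1$, we may assume $\lambda_0>\lambda_1$. Then $\lambda_1\sigma\le\rho\le\lambda_0\sigma$ and
$$\rho-\ell\sigma=\kappa(A_0-A_1),\qquad \kappa:=c_0(\lambda_0-\ell)=c_1(\ell-\lambda_1)>0 .$$
Put $e:=(1-\|A_0-A_1\|_1)/2$. Condition (1) means $e\ge a$, and we have
$$\operatorname{Tr}(A_0-A_1)_+=1-w-e,\qquad \operatorname{Tr}(A_0-A_1)_-=w-e .$$
Apply Lemma 1 with $m=\lambda_1$ and $M=\lambda_0$. Since $c_0(1-w)+c_1w=1$,
$$K_\alpha=\ell^\alpha+c_0(\lambda_0^\alpha-\ell^\alpha)(1-w-e)-c_1(\ell^\alpha-\lambda_1^\alpha)(w-e)=Z_\alpha(e).$$
By Jensen's inequality, the affine function $Z_\alpha$ is decreasing for $\alpha>1$ and increasing for $0<\alpha<1$. Together with $e\ge a$, this proves (i) and (ii).

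**Step 2.** We prove (iii) by replacing the erasure symbol with two nearby pure states. Let $\psi_0,\psi_1$ be pure qubit states at trace distance $\eta$, and put $b:=a/(1-\eta)$. For small $\eta>0$, we have $b<\min\{w,1-w\}$. Define
$$A_0:=b\psi_0\oplus(1-w-b)\oplus0,\qquad A_1:=b\psi_1\oplus0\oplus(w-b).$$
Their traces are $1-w$ and $w$, and $\|A_0-A_1\|_1=2b\eta+1-2b=\delta$. Thus they define a mechanism. Since $b=a+O(\eta)$, equation (7) yields
$$\begin{aligned}F_\alpha(A_0,A_1)&=2b\,\Phi_\alpha(0,\eta)+(1-w-b)c_0\lambda_0^\alpha+(w-b)c_1\lambda_1^\alpha\\&=\bar Q_\alpha+(2ak_\alpha+o(1))\,\eta^{2/\alpha}+O(\eta).\end{aligned}$$
For $\alpha>2$ and small $\eta$, the positive term of order $\eta^{2/\alpha}$ dominates the term $O(\eta)$. ∎

*Example.* Take $w=\theta_1=1/2$, $\theta_2=3/4$, $\delta=9/41$, and $\alpha=4$. For two pure states at trace distance $\delta$, we have $\Lambda=\operatorname{diag}(1/2,3/2)$ and $G^{1/4}=82^{-1/4}\begin{bmatrix}2&1\\1&2\end{bmatrix}$. Hence $Q_4=977/656$, whereas $\bar Q_4=881/656$.

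The exponent (2) involves all orders at once, so an improvement at each fixed order does not immediately improve it. A minimax argument closes this gap.

*Proof of Theorem 1(i) and (ii).*

**Step 1.** Let $h^*(u)$ be the infimum of $h(u)$ over all mechanisms. We show that
$$E_{\rm q}(r)=\max_{0\le u\le1}h^*(u). \tag{9}$$
For $0<u<1$, we have $h(u)=ur-(1-u)\ln Q_{1/(1-u)}(\rho\|\sigma)$. The perspective of a convex function is convex. Hence, by (F2), $h$ is concave and continuous on $[0,1]$.

Given two mechanisms $(\rho_x')$ and $(\rho_x'')$ and $t\in(0,1)$, the states $t\rho_x'\oplus(1-t)\rho_x''$ also form a mechanism. Its $Q_\alpha$ is the weighted average of the two original values. By concavity of the logarithm, its $h(u)$ is at most the weighted average of the two original values. This holds for every $u\in(0,1)$, and at the endpoints by continuity.

Fan's minimax theorem [16] states that $\inf_v\max_u H(u,v)=\max_u\inf_v H(u,v)$ under the following two conditions: $H$ is concave and continuous in $u$ on a compact interval, and every convex combination of $H(\cdot,v')$ and $H(\cdot,v'')$ is bounded below by some $H(\cdot,v)$. We have verified both, so (9) holds.

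**Step 2.** Theorem 2 gives
$$h^*(u)=\bar h(u)\quad(0\le u\le\tfrac12),\qquad h^*(u)<\bar h(u)\quad(\tfrac12<u<1).$$
Every mechanism satisfies $D_\infty(\rho\|\sigma)\le\ln\max\{\lambda_0,\lambda_1\}$, with equality for (3). Hence $h^*(1)=\bar h(1)$.

**Step 3.** Differentiation gives $\bar h'(u)=r-r_{1/(1-u)}$. Thus $\bar h$ is strictly concave, and its unique maximizer $\bar u$ lies in $(1/2,1)$ if and only if $r_2<r<r_\infty$. We have $h^*\le\bar h$, and the maximum in (9) is attained. Therefore $E_{\rm q}(r)=E_{\rm c}(r)$ if and only if $h^*(\bar u)=\bar h(\bar u)$. Step 2 now proves (i).

Finally, $\bar u/2\le1/2$ and $\bar h(0)=0$. Concavity gives
$$E_{\rm q}(r)\ge h^*(\bar u/2)=\bar h(\bar u/2)\ge\tfrac12\bar h(\bar u)=\tfrac12E_{\rm c}(r),$$
which is (ii). ∎

## IV. Optimal quantum mechanisms

We next determine what replaces (3) above order two. The dimension in the definition of $Q_\alpha^*$ is unbounded, but the following theorem removes this difficulty. Combined with (9), it gives a finite-dimensional formula for $E_{\rm q}(r)$ for all parameter values.

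**Theorem 3.** *For every $\alpha>1$,*
$$Q_\alpha^*=\max\sum_{i=1}^3\mu_i\Phi_\alpha(x_i,y_i),$$
*where the maximum is over probability vectors $\mu$ and points $(x_i,y_i)\in\mathcal T$ with $\sum_i\mu_ix_i=1-2w$ and $\sum_i\mu_iy_i\le\delta$. In particular, $Q_\alpha^*$ is attained in dimension at most six.*

*Proof.* We use the following result of Nuradha et al. [9, Lemma 3.5]. Any positive semidefinite $A_0,A_1$ can be written as finite sums $A_j=\sum_iA_{j,i}$ of positive semidefinite operators of rank at most one, in such a way that
$$\|A_0-A_1\|_1=\sum_i\|A_{0,i}-A_{1,i}\|_1 .$$
Apply this to a mechanism and discard zero pairs. Put $\mu_i:=\operatorname{Tr}(A_{0,i}+A_{1,i})$, and let $(x_i,y_i)$ be the point associated with $(A_{0,i},A_{1,i})/\mu_i$. These data satisfy the stated constraints, possibly with more than three terms. By (F1),
$$F_\alpha(A_0,A_1)\le\sum_i\mu_i\Phi_\alpha(x_i,y_i).$$
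Keep the points fixed and maximize the right-hand side over nonnegative weights with the same values of $\sum_i\mu_i$, $\sum_i\mu_ix_i$, and $\sum_i\mu_iy_i$. This linear program has an optimal vertex with at most three nonzero weights.

Conversely, any feasible data in the theorem define a mechanism with the stated value, as a weighted direct sum of three pairs on $\mathbb C^2$. The maximum exists by compactness. ∎

For small $\delta$, a single term is optimal.

**Theorem 4.** *Let $w=1/2$, and let $\mathcal I\subset(2,\infty)$ be a compact interval. There is $\delta_0>0$ such that, for all $\delta<\delta_0$ and $\alpha\in\mathcal I$,*
$$Q_\alpha^*=\Phi_\alpha(0,\delta).$$
*That is, two pure qubit states at trace distance $\delta$ are optimal. As $\delta\to0$,*
$$Q_\alpha^*=1+(k_\alpha+o(1))\,\delta^{2/\alpha},\qquad k_\alpha=\frac{\alpha(\theta_1-\theta_2)^2}{\{\theta_1(1-\theta_1)\}^{1-1/\alpha}} .$$

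The classical value $\bar Q_\alpha-1$ is proportional to $\delta$. Hence, for every $\alpha>2$, the ratio of the optimal quantum and classical divergences is unbounded as $\delta\to0$.

*Proof.* For $w=1/2$, we have $c_0+c_1=2$ and $\ell=1$. The expansion of $\Phi_\alpha(0,\delta)$ then follows from (7) and (8).

To prove optimality, we show that the tangent plane of $\Phi_\alpha$ at $(0,\delta)$ lies above $\Phi_\alpha$ on all of $\mathcal T$. Put $\beta:=1/\alpha<1/2$ and
$$\varphi_\delta(x,y):=\frac{\Phi_\alpha(\delta x,\delta y)-1}{k_\alpha\delta^{2\beta}}\qquad(|x|\le y\le1/\delta).$$
Let $L_\delta$ be the tangent plane of $\varphi_\delta$ at $(0,1)$. All constants and limits below are uniform in $\alpha\in\mathcal I$.

**Step 1.** We identify the limit of $\varphi_\delta$. Since $f_\alpha$ is smooth and $2\beta<1$,
$$\frac{f_\alpha(\delta x,\delta^2s,\delta^{2\beta}z)-1}{k_\alpha\delta^{2\beta}}\longrightarrow z\qquad(\delta\to0)$$
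in the $C^2$ norm on bounded sets of $(x,s,z)$. Hence $\varphi_\delta$ converges to
$$\varphi(x,y):=(y^2-x^2)^\beta$$
uniformly on bounded subsets of the cone $|x|\le y$, and in $C^2$ near $(0,1)$. In particular, the coefficients of $L_\delta$ converge to those of $L(x,y):=1-2\beta+2\beta y$.

**Step 2.** We treat points near $(0,1)$. The Hessian of $\varphi$ at $(0,1)$ is $\operatorname{diag}(-2\beta,\,2\beta(2\beta-1))$, which is negative definite. By Step 1, there is a fixed open disc $U$ centered at $(0,1)$ on which $\varphi_\delta$ is concave for all small $\delta$. Thus $\varphi_\delta\le L_\delta$ on $U$.

**Step 3.** We treat large $y$. There is a constant $C$ with $\Phi_\alpha(x,y)-1\le Ck_\alpha y^{2\beta}$ on $\mathcal T$. Near the origin this follows from Lemma 2, because $|x|$, $y^2$, and $(y^2-x^2)^\beta$ are all at most $y^{2\beta}$. Elsewhere it follows from boundedness. Hence $\varphi_\delta\le Cy^{2\beta}$.

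For small $\delta$, convergence of the coefficients gives $L_\delta\ge\beta y$ on the whole cone. Choose $Y>1$ so that $Cy^{2\beta}\le\beta y$ for $y\ge Y$. Then $\varphi_\delta\le L_\delta$ whenever $y\ge Y$.

**Step 4.** We treat the remaining points. We have $\varphi\le y^{2\beta}\le L$, and $\varphi=L$ only at $(0,1)$. Thus $L-\varphi$ has a positive minimum on the compact set $\{|x|\le y\le Y\}\setminus U$. By Step 1, $\varphi_\delta\le L_\delta$ on this set for small $\delta$.

**Step 5.** Take feasible data in Theorem 3. They satisfy $\sum_i\mu_ix_i=0$ and $\sum_i\mu_iy_i\le\delta$. Since $L_\delta$ is affine and increasing in $y$,
$$\sum_i\mu_i\varphi_\delta(x_i/\delta,y_i/\delta)\le L_\delta\Bigl(0,\sum_i\mu_iy_i/\delta\Bigr)\le L_\delta(0,1)=\varphi_\delta(0,1).$$
Therefore $Q_\alpha^*\le\Phi_\alpha(0,\delta)$, and the pure pair attains this value. ∎

*Proof of Theorem 1(iii).* Let $h$ be the function (2) for the pure pair, and put $u_*:=1-\xi/2\in(1/2,1)$. By (7), for fixed $u\in(0,1)$, the divergence $D_{1/(1-u)}$ is asymptotic to a positive multiple of $\delta^{2(1-u)}$. With $r=\delta^\xi$, this gives
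$$h(u)/r\to u\quad(u<u_*),\qquad h(u)/r\to-\infty\quad(u>u_*).$$

Fix $1/2<u_1<u_2<u_*<u_3<1$. For small $\delta$, the value $h(u_2)$ exceeds both $h(u_1)$ and $h(u_3)$. By concavity, a maximizer $\hat u$ of $h$ lies in $[u_1,u_3]$. Theorem 4, applied to the corresponding interval of orders, gives $h^*(\hat u)=h(\hat u)$ for small $\delta$. By (9), the pure pair attains $E_{\rm q}(r)$.

Furthermore, $h(u_2)\le E_{\rm q}(r)\le u_3r$. Since $u_2$ and $u_3$ may be arbitrarily close to $u_*$, we obtain $E_{\rm q}(r)/r\to u_*$.

For the classical pair, $\bar Q_\alpha=1+O(\delta)$ at every fixed order, so $\bar h(u)/r\to u$ for every $u<1$. As $E_{\rm c}(r)\le r$, it follows that $E_{\rm c}(r)/r\to1$. ∎

## V. Other private data sets and privacy constraints

The extension to more than two private values was raised in [1, Section VII]. Let $\mathcal X$ be a finite set, and let $P_1\ne P_2$ be strictly positive distributions on it. A mechanism is now a family $(\rho_x)_{x\in\mathcal X}$ with pairwise trace distances at most $\delta$. We put $\sigma:=\sum_xP_1(x)\rho_x$ and $\rho:=\sum_xP_2(x)\rho_x$.

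A classical channel contracts every $f$-divergence by at least its Dobrushin coefficient, which is the largest total variation distance between two of its output distributions [17]. Hence the erasure mechanism, which discloses $x$ with probability $\delta$, is classically optimal. It has
$$\bar Q_\alpha=1-\delta+\delta\sum_xP_2(x)^\alpha P_1(x)^{1-\alpha}.$$
Define $r_2$ and $r_\infty$ from this function by (4).

**Theorem 5.** *Theorem 1(i), (ii) and Theorem 2(ii), (iii) hold in this setting.*

*Proof.* Put $\Delta:=P_2-P_1$, $S_\pm:=\{x:\pm\Delta(x)>0\}$, and $d:=\sum_{x\in S_+}\Delta(x)$.

Let $1<\alpha\le2$. For $(i,j)\in S_+\times S_-$, define a function $s_{ij}$ by $s_{ij}(i)=|\Delta(j)|/d$, $s_{ij}(j)=\Delta(i)/d$, and $s_{ij}=0$ elsewhere. These functions sum to one on $S_+\cup S_-$. The measures $s_{ij}P_1$ and $s_{ij}P_2$ are supported on $\{i,j\}$ and have the same mass. Theorem 2(ii) with $w=1/2$ and homogeneity therefore give
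$$Q_\alpha\Bigl(\sum_xs_{ij}(x)P_2(x)\rho_x\,\Big\|\sum_xs_{ij}(x)P_1(x)\rho_x\Bigr)\le\sum_xs_{ij}(x)\bigl\{(1-\delta)P_1(x)+\delta P_2(x)^\alpha P_1(x)^{1-\alpha}\bigr\}.$$
A point with $\Delta(x)=0$ contributes $Q_\alpha(P_1(x)\rho_x\|P_1(x)\rho_x)=P_1(x)$. Summing these contributions and using subadditivity, we obtain $Q_\alpha(\rho\|\sigma)\le\bar Q_\alpha$.

Let $\alpha>2$. Take pure states $\psi_0,\psi_1$ at trace distance $\eta<\delta$. Put $j(x):=1$ on $S_+$ and $j(x):=0$ elsewhere, and define
$$\rho_x:=(\delta-\eta)|x\rangle\langle x|\oplus(1-\delta+\eta)\psi_{j(x)} .$$
The pairwise trace distances are at most $\delta$. Equation (7) with $w=1/2$, $\theta_1=P_1(S_+)$, and $\theta_2=P_2(S_+)$ gives
$$Q_\alpha(\rho\|\sigma)=\bar Q_\alpha+\{(1-\delta)k_\alpha+o(1)\}\eta^{2/\alpha}+O(\eta)>\bar Q_\alpha$$
for small $\eta$.

Finally, the set of mechanisms is closed under weighted direct sums. Every mechanism satisfies $D_\infty(\rho\|\sigma)\le\ln\max_xP_2(x)/P_1(x)$, with equality for erasure. Thus the proof of Theorem 1(i), (ii) applies without change. ∎

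We return to binary data and impose $(\epsilon,\delta)$-DP, that is, $\operatorname{Tr}(\rho_i-e^\epsilon\rho_j)_+\le\delta$ for $i\ne j$. Let $\omega_x$ be the distribution of a bit that equals $x$ with probability $e^\epsilon/(1+e^\epsilon)$. Every classical mechanism is a post-processing of
$$\delta|x\rangle\langle x|\oplus(1-\delta)\omega_x\qquad(x=0,1)$$
by [18, Theorem 18]. Define $\bar Q_\alpha$, $r_2$, and $r_\infty$ from this pair, and define $E_{\rm q}$ and $E_{\rm c}$ under the new constraint.

**Theorem 6.** *(i) For all $\epsilon>0$ and $\delta\in(0,1)$, we have $E_{\rm q}(r)<E_{\rm c}(r)$ whenever $r_2<r<r_\infty$.*

*(ii) If $\delta=\epsilon^2$ and $r=\epsilon^\xi$ with $0<\xi<2$, then*
$$\limsup_{\epsilon\to0}\frac{E_{\rm q}(r)}{E_{\rm c}(r)}\le1-\frac\xi3 .$$

By (i), the absence of a quantum advantage for binary data at $\delta=0$ [3] extends to no $\delta\in(0,1)$. By (ii) with $\xi>3/2$, the bound $1/2$ is particular to the UC-security measure.

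*Proof.* (i) Let $\psi_0,\psi_1$ be pure states at trace distance $\eta<\delta$, and define
$$\rho_x:=(\delta-\eta)|x\rangle\langle x|\oplus(1-\delta+\eta)\,\omega_x\otimes\psi_x .$$
Since $\omega_i\le e^\epsilon\omega_j$, we have
$$\omega_i\otimes\psi_i-e^\epsilon\omega_j\otimes\psi_j\le\omega_i\otimes(\psi_i-\psi_j).$$
The positive part of the right-hand side has trace $\eta$, so the privacy constraint holds. Apply (7) to each value $b$ of the noisy bit, with $c_0=2(1-\theta_1)\omega_0(b)$ and $c_1=2\theta_1\omega_1(b)$. This gives $Q_\alpha=\bar Q_\alpha+(k+o(1))\eta^{2/\alpha}+O(\eta)$ with $k>0$. Hence $h^*<\bar h$ on $(1/2,1)$. The constraint is preserved by weighted direct sums, so (9) holds. For $r_2<r<r_\infty$, the unique maximizer of $\bar h$ lies in $(1/2,1)$, and the claim follows.

(ii) For pure states at trace distance $d$, the operator $\psi_i-e^\epsilon\psi_j$ has trace $1-e^\epsilon$ and determinant $-e^\epsilon d^2$. Its positive eigenvalue equals $\delta$ when
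$$d^2=e^{-\epsilon}\delta(\delta+e^\epsilon-1)\sim\epsilon^3 .$$
Use this pair, and fix $u\in(1-\xi/3,1)$. By (7), $D_{1/(1-u)}$ has order $\epsilon^{3(1-u)}$, so it exceeds $r$ for small $\epsilon$. Then $h(u)<0=h(0)$. By concavity, $h$ is negative on $[u,1]$, and hence $E_{\rm q}(r)\le ur$.

For the classical pair, the noisy bit has distribution $[1/2+O(\epsilon),\,1/2+O(\epsilon)]$ under both hypotheses. Thus $\bar Q_\alpha=1+O(\epsilon^2)$ at every fixed order. As in the proof of Theorem 1(iii), this gives $E_{\rm c}(r)/r\to1$. Letting $u$ decrease to $1-\xi/3$ completes the proof. ∎

## VI. Related work

The model, the weighted constraint, the pair (3), and the use of the Han–Kobayashi exponent as a criterion come from [1]. Kairouz et al. [18] identified the dominating classical pair under $(\epsilon,\delta)$-DP. The quantum advantages in [4], [5] concern $(\epsilon,0)$-DP and require at least three private values. Since there is no advantage for a bit under that constraint [3], those results do not cover our problem.

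The closest quantum study is by Warsi et al. [6]. They showed that the testing region of one classical pair contains that of every $(\epsilon,\delta)$-private quantum pair. This bounds the integral $f$-divergences of Hirche and Tomamichel [19], whose Rényi versions dominate the Petz divergences below order one [14]. It does not give the corresponding bound on the sandwiched divergences above order one. Theorems 1 and 6 show that, for the mixtures $\rho_{\theta_1}$ and $\rho_{\theta_2}$, domination of testing regions fails to pass to tensor powers.

Matsumoto [20] observed that two distinct pure states can be prepared only from perfectly distinguishable classical distributions. Thus (3) cannot simulate every quantum mechanism. That observation does not decide whether an investigator can profit from the difference. Corollary 1 and Theorem 1 show that this depends on the criterion.

For commuting states and $\ell=1$, Lemma 1 is due to Binette [15]. Lanier et al. [21] obtained a quantum version under an additional condition, which makes Matsumoto's maximal trace distance equal to the usual one. The case $\alpha=2$ is close to the known bound on the contraction of the corresponding $\chi^2$-divergence by trace-norm contraction [22], [23]. We have not found the sandwiched inequality for $1<\alpha<2$ in the literature. Theorem 2(iii) shows that it fails at every order above two.

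The rank-one decomposition behind Theorem 3 is due to Nuradha et al. [9], who used it for composition and Chernoff asymptotics. Theorem 3 is a direct application of it. The identification of the optimizer in Theorem 4 requires the additional tangent-plane argument.

## VII. Concluding remarks

Among quantum responses, the mechanism of [1] remains optimal for four of its five criteria. For the Han–Kobayashi exponent, it is suboptimal exactly on $(r_2,r_\infty)$, and the sharp bound on the improvement is a factor of two. Both directions of the proof single out order two. Up to this order, the power $\alpha-1$ is operator monotone. Above it, splitting the erasure symbol into pure states at distance $\eta$ gains a term of order $\eta^{2/\alpha}$ at a cost of order $\eta$.

Two problems remain open. First, outside the regime of Theorem 4, we have the finite-dimensional formula of Theorem 3 but no closed form above order two, and we do not know whether six dimensions are ever needed. Second, for $\epsilon>0$, we have determined neither the exact set of rates with an advantage nor the smallest ratio of the exponents. Theorem 6 shows only that the infimum of this ratio is at most $1/3$.
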